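# Spontaneous Symmetry Breaking in Witsenhausen's Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witsenhausen's counterexample is invariant under a change of sign, which suggests that it always has an odd optimal controller. We prove that it does not. For every sufficiently small control weight $k$, there is an open interval of standard deviations, located at
$$\sigma=\tfrac12+\tfrac18k^2+\tfrac{2-\sqrt3}{4}k^4+o(k^4),$$
on which neither controller of any globally optimal pair is odd. These parameters lie just inside the nonlinear region determined by Lu and Li. The classical scalar Gaussian problem therefore has a nonempty open set of parameters on which the optimum is not unique and imposing odd symmetry strictly increases the cost. We do not estimate the width of this set or the size of the increase.

## 1 Introduction

Witsenhausen's 1968 counterexample [1] shows that linear control can be suboptimal in a decentralized problem with linear dynamics, quadratic cost and Gaussian noise. Recent work has determined when linear control is optimal [3], excluded large classes of closed forms otherwise [3, 4], and enclosed the optimal cost at the classical parameters [5]. We ask whether the optimum inherits the symmetry of the problem.

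Let $X\sim\mathcal N(0,\sigma^2)$ and $Z\sim\mathcal N(0,1)$ be independent. The first controller, or encoder, moves the state to $U=f(X)$. The second, or decoder, observes $U+Z$. For $k>0$, they minimize
$$J(f,g)=\mathbb E\big[k^2(U-X)^2+(U-g(U+Z))^2\big]\tag{1}$$
over Borel functions $f,g$. We denote the minimum by $J^*$.

If $(f,g)$ is optimal, so is $(-f(-\,\cdot),-g(-\,\cdot))$. A unique optimum is therefore odd, and for a convex problem averaging would produce an odd optimum. Problem (1) is not convex. To our knowledge it has been open whether a restriction to odd controllers can lose anything.

### 1.1 Contributions

We show that it can. Write
$$\sigma=\frac12+\frac{k^2}{8}+\frac{\lambda k^4}{4}.\tag{2}$$
In these coordinates the boundary of linear optimality in [3] is $\lambda=O(k^2)$. For every sufficiently small $k$, we find an open interval of values $\lambda=2-\sqrt3+o(1)$ on which no optimal encoder or decoder is odd (Theorem 1). On these parameters the optimum is not unique, and the best odd encoder is strictly suboptimal (Corollary 1).

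The proof first determines what an odd optimum would look like (Lemmas 1–5). It is almost linear up to a large jump at a distant state. It then has a plateau, a ramp, and a second large jump. There are two types, according to whether a smaller jump interrupts the ramp. Different types are forced on the two sides of $\lambda=2-\sqrt3$. If an odd optimum always existed, both types would therefore be optimal at some common parameter.

We then show that this is impossible (Lemmas 6–8). Join the left half of one optimum to the right half of the other. The resulting signal has some mean $\mu$, and recentering it saves exactly $k^2\mu^2$. A dilation identity and a balance of forces show that $\mu\ne0$, and that the junction costs at most $k^4\mu^2$ times a power of $\log(1/k)$.

The mechanism involves states of order $k^{-8}\sqrt{\log(1/k)}$, far beyond the range of ordinary numerical searches. We make no claim about symmetry at the classical point $(\sigma,k)=(5,0.2)$.

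### 1.2 Related Work

Wu and Verdú [2] recast (1) as a minimization over the law of $U$ and proved regularity of the optimal encoder. In their formulation, our question is whether a symmetric minimizing law exists. Numerical studies such as [6, 7] report symmetric staircases. The global bounds of Quartz, Shevchenko, De Sterck and Liu [5] are proved without assuming symmetry.

The closest work is that of Lu and Li [3], whose critical curve identifies the regime we study. Our Lemma 1 uses their cost comparison identity, and Lemma 2(b) is a quantitative version of their modification of a distant tail. Etesami and Touri [4] exclude closed forms for nonlinear optimal encoders. They also survey results of Ganz and of Zhang giving infinitely many jumps in parts of the nonlinear region [4, Section 1.4]. These results do not decide symmetry.

Cutting and reflecting minimizers is a classical way to prove symmetry [8], which we use here to disprove it. Our dilation identity is of the type used by Derrick [9].

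## 2 Necessary Conditions

**Notational Convention.** Put $\kappa=k^2$ and $L=\log(1/\kappa)$. Assume (2) with $\lambda\in[\frac15,\frac13]$. All limits are taken as $k\to0$, uniformly in $\lambda$ and in the optimal pair. The positive constants $C,c_0$ may change from line to line.

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le CL^CB$. A quantity is *negligible*, written $\mathfrak n$, if it is $O(\kappa^i)$ for every $i$. The law of $X$ is $P$, and $\varphi,\bar\Phi$ are the standard normal density and upper tail. In particular, $\bar\Phi(L)=\mathfrak n$. Set
$$a=\frac{\kappa}{1+\kappa},\quad \theta=\sqrt{1-a},\quad r=\sqrt{a^2+\sigma^{-2}},\quad \delta=1+\theta-r=\lambda\kappa^2+O(\kappa^3).$$

Let $(\alpha x,\beta y)$ be a best linear pair, with cost $J_{\rm lin}$. Then
$$\beta=\frac{\alpha^2\sigma^2}{1+\alpha^2\sigma^2},\qquad \alpha=\frac{\kappa}{\kappa+(1-\beta)^2}.$$
Since $\beta\le J_{\rm lin}\le\kappa\sigma^2$, we obtain $\beta=O(\kappa^2)$ and $\alpha=a+O(\kappa^3)$. Define $\theta_0,r_0,\delta_0$ by using $\alpha$ in place of $a$. Again $\delta_0=\lambda\kappa^2+O(\kappa^3)$.

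An optimal pair exists [1]. Its decoder is the posterior mean of $U$, and the derivatives of $g$ are the higher posterior cumulants. Define
$$R(v)=\mathbb E(v-g(v+Z))^2,\qquad S(v)=\mathbb E\big[(Z^2-1)(v-g(v+Z))^2\big],$$
$$\mathcal C(x,v)=\kappa(v-x)^2+R(v),\qquad c(x)=\min_v\mathcal C(x,v).$$
The encoder has a nondecreasing right-continuous version for which $f(x)$ and $f(x-)$ minimize $\mathcal C(x,\cdot)$ at every $x$ [4, Proposition 2.3]. We use this version. With $g,g'$ evaluated at $v+Z$,
$$R'(f(x))=2\kappa(x-f(x)),\qquad R'(v)=2\mathbb E[(v-g)(1-g')],\tag{3}$$
and $c'=2\kappa(x-f)$ almost everywhere.

The function $\sqrt c$ is $k$-Lipschitz and $\mathbb Ec(X)\le\kappa\sigma^2$. Hence
$$\sqrt{c(x)}\le k(|x|+2\sigma),\qquad |f(x)|\le2|x|+2\sigma.\tag{4}$$

Throughout this section, $(f,g)$ is globally optimal and $f$ is odd almost everywhere. The observation density then satisfies $p(y)\ge c_0\varphi(y)$, by considering $|X|\le1$. Thus the $i$th absolute posterior moments of $X$ and $U$ are $O((1+|y|)^i)$. This justifies discarding negligible posterior events below.

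To *split at* $\xi$, put $m=\mathbb P(X\ge\xi)$. Let $p_-,p_+$ be the contributions of $\{X<\xi\}$ and $\{X\ge\xi\}$ to $p$, and let $g_-,g_+$ be the corresponding posterior means. With $w=p_+/p$ and $\Delta=g_+-g_-$,
$$(\log p_\pm)'=g_\pm-y,\qquad g=g_-+w\Delta,\qquad w'=w(1-w)\Delta.\tag{5}$$

We first show that encoders of small growth cannot improve on linear control.

**Lemma 1.** *There is a constant $\eta\in(0,\frac14)$ such that, for small $k$, every odd $\tilde f$ with $|\tilde f(x)|\le\eta(1+|x|)$ and every decoder $\tilde g$ satisfy*
$$J(\tilde f,\tilde g)\ge J_{\rm lin}+\tfrac12\|\tilde f-\alpha x\|_{L^2(P)}^2.$$

*Proof.* Put $h=\tilde f-\alpha x$ and $U_s=\alpha X+sh(X)$ for $0\le s\le1$. Let $g_s$ be the posterior mean for $U_s$. Completing the square and using orthogonality, as in [3, Lemma 6], gives
$$J(\tilde f,g_1)=J_{\rm lin}+(\kappa+(1-\beta)^2)\|h\|^2-\mathbb E\big[(g_1-g_0)^2(U_1+Z)\big].$$
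Let $\pi_s=e^{yU_s-U_s^2/2}/\mathbb Ee^{yU_s-U_s^2/2}$. Its denominator is at least $\frac12$ by Jensen's inequality. Since $\mathbb Eh=0$,
$$\partial_sg_s=\mathbb E[h(\pi_s-1)]+\mathbb E[h(U_s-g_s)(y-U_s)\pi_s].$$
We have $|U_s|\le\eta(1+|X|)$ and $|yU_s|\le\eta(y^2+(1+|X|)^2)$. Cauchy–Schwarz therefore gives
$$|\partial_sg_s|\le C\eta(1+|y|)e^{C\eta y^2}\|h\|.$$
For small $\eta$, the subtracted term in the first identity is at most $C\eta^2\|h\|^2$. ∎

The next lemma describes a jump into a range of observations that earlier states almost never produce. It will apply to both large jumps.

**Lemma 2.** *Split at $\xi\to\infty$, where $f(\xi-)=o(\xi)$. Suppose $Y\sim2\xi$ and $p_-(Y)=m\xi^{O(1)}$. Put*
$$u=f(\xi),\qquad t=u-Y,\qquad D=\xi+\sqrt{c(\xi)/\kappa}-Y.$$

*(a) If $u>\xi/2$, then $\sqrt L\le t\le D$.*

*(b) If $\kappa^{-2}\le\xi\le\kappa^{-5}$, then $D\le C\sqrt L$.*

*(c) Suppose both conditions hold and $g_-'=O(1)$ on the window $|y-Y|\le5L$. Then*
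$$\varphi(t)\sim\frac{\kappa}{2\xi},\qquad 0\le f(x)-u\le\frac{2(x-\xi)}{\xi}\quad(\xi\le x\le\tfrac32\xi).\tag{6}$$
*For some $y_0=Y+\tilde O(1/\xi)$, throughout the window,*
$$\min(w,1-w)\le e^{-\xi|y-y_0|}.\tag{7}$$
*For $v\in[u-1,u+2L]$, $s=v-Y$ and $0\le i\le3$,*
$$\begin{aligned}R^{(i)}(v)&=\partial_v^i(v-u)^2+(4+o(1))\xi^2(-s)^i\bar\Phi(s)+o(1),\\ S^{(i)}(v)&=(4+o(1))\xi^2(-s)^{i+2}\bar\Phi(s)+o(1).\end{aligned}\tag{8}$$
*Finally, $W=\int_\xi^\infty p_-w^2\Delta^2\,dy$ satisfies*
$$W=2\kappa m\,\frac{u-\xi+O(1)}{Y-g_-(Y)}\le2\kappa m\,\frac{\sigma^2}{\xi}\big(u-f(\xi-)+O(1)\big).\tag{9}$$

*Proof.* For $y\ge0$ we have $-C\le g_-(y)\le f(\xi-)$. Thus $(\log p_-)'\le-\xi$ for $y\ge Y-1$.

(a) By (4), $p_+g_+\le C\xi m$. Hence $g(Y-1)=o(\xi)$, and monotonicity of $g$ gives
$$(\xi/3)^2\bar\Phi(t+1)\le R(u)\le\kappa(\xi+2)^2.$$
This implies $t\ge\sqrt L$. The bound $t\le D$ follows from $\kappa(u-\xi)^2\le c(\xi)$.

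(b) Put $v=Y+C\sqrt L$ with $C$ large. Replace $f$ by $v$ on $[\xi,\infty)$, and replace $g$ by $v$ on $[Y+1,\infty)$. The decay of $p_-$ bounds the additional cost on $\{X<\xi\}$ by $\mathfrak nm$. On $\{X\ge\xi\}$, the new cost is at most $\kappa m((v-\xi)^2+C)$. The old cost there is at least $m(\sqrt{c(\xi)}-k)_+^2$. Optimality proves (b).

(c) Parts (a) and (b) give $t=O(\sqrt L)$ and $R(u)=O(\kappa\xi\sqrt L)$. Comparing $f(x)$ with the action $u$ shows that $f(x)-u=O(\sqrt L)$ on $[\xi,\frac32\xi]$. Larger states have relative probability at most $e^{-c_0\xi^2}$. On the window, therefore,
$$g_+=u+O(\sqrt L),\qquad \log(p_+/m)=O(L^2),\qquad\Delta\sim2\xi.$$
Since $(\log(p_+/p_-))'=\Delta$, this proves (7).

To evaluate $R$ and $S$, expand the square of $v-g=(v-g_+)+(1-w)\Delta$ and differentiate under the integral against $\varphi(y-v)$. Observations outside the window contribute $\mathfrak n$. By (7), the term $(1-w)^2\Delta^2$ gives the main terms in (8). The cross term is $\tilde O(\xi\bar\Phi(s))+\mathfrak n$, and the remaining term is $\tilde O(1)$. Thus (8) holds for now with additive error $\tilde O(1)$.

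Because $\kappa\xi\ge1/\kappa$, substituting this in (3) at $\xi$ proves the first part of (6). For $x\in[\xi,\frac32\xi]$, equation (3) gives $-R'(f(x))\ge(1-o(1))\kappa\xi$. Since $s\bar\Phi(s)$ decreases and $t\to\infty$, we obtain $R''\ge\kappa\xi$ on $[u,f(x)]$. The identity
$$2\kappa(x-\xi)=\int_u^{f(x)}(2\kappa+R'')\,dv$$
proves the second part of (6).

On the window it follows that $g_+=u+O(\xi^{-2})$, $g_+'=O(\xi^{-4})$ and $p_+=m\varphi(y-u)(1+\tilde O(\xi^{-2}))$. This reduces the additive error in (8) to $o(1)$.

Next, $g'=w(1-w)\Delta^2+O(1)$ on the window, and $\mathbb E|u-g(u+Z)|=O(\kappa)$. Using (3) and (5) and integrating over the window,
$$\kappa m(u-\xi+O(1))=\frac12\int p_-\Delta^2(w^2)'\,dy=\frac12\int p_-w^2\Delta^2\big(y-g_-+O(1/\xi)\big)dy.$$
The weight $p_-w^2=p_+w(1-w)$ is concentrated within $\tilde O(1/\xi)$ of $Y$. This proves the equality in (9).

For the inequality, replace $f$ by $v=f(\xi-)$ on $[\xi,\infty)$, and replace $g$ by $g_-$ on $[\xi,\infty)$. The states below $\xi$ save exactly $W$. The other states lose
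$$\int_\xi^\infty2\kappa\int_\xi^x(f(z)-v)\,dz\,dP(x)+\mathfrak nm=2\kappa m\frac{\sigma^2}{\xi}(u-v+O(1)),$$
by (6). Optimality completes the proof. ∎

We now locate the first jump. Define $T=\inf\{x>0:f(x)>\eta(1+x)\}$, with $\eta$ sufficiently small. We call $(-T,T)$ the *core*.

**Lemma 3.** *We have $T\asymp\sqrt L/\kappa^2$. Moreover,*
$$f(x)=\alpha x+O(e^{-c_0T^2})\quad(|x|<T),\qquad g(y)=\beta y+O(e^{-c_0T^2})\quad(|y|\le T).\tag{10}$$
*Lemma 2(c) applies at $\xi=T$ with $Y=r_0T$. Denote the resulting values of $u,t,m$ by $u_1,t_1,m_1$. Then*
$$c_0\kappa m_1/T\le J_{\rm lin}-J^*\le CT^2m_1.\tag{11}$$

*Proof.* By (4) and Helly's theorem, any sequence of odd optimal encoders with $k\to0$ has an almost everywhere convergent subsequence. Dominated convergence shows that its limit has zero estimation error. The limit is therefore constant, and hence zero. Monotonicity implies $T\to\infty$.

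Suppose $T<\infty$, and replace $f$ by $\alpha x$ outside the core, obtaining $\tilde f$. Lemma 1 gives
$$J_{\rm lin}+\tfrac12\|\tilde f-\alpha x\|^2\le J(\tilde f,g)\le J^*+CT^2m_1.$$
This proves the upper bound in (11), and shows that $\|\tilde f-\alpha x\|^2\le e^{-T^2}$.

For $|y|\le T$, consider $\mathbb E[U^ie^{yU-U^2/2}]$ with $i=0,1$. Replacing $f$ by $\tilde f$ changes it by at most $T^Cm_1e^{T^2/2}$. Replacing $\tilde f$ by $\alpha x$ changes it by at most $T^Ce^{C\eta T^2}\|\tilde f-\alpha x\|$. This proves the decoder estimate in (10).

On $|v|\le T/2$, the functions $R,S$ and their derivatives consequently differ from their linear counterparts by $O(e^{-c_0T^2})$. Equation (3) gives the encoder estimate. It also forces $f(T)>T/2$, since $f(T)\ge\eta(1+T)$. If $T=\infty$, Lemma 1 shows directly that $f=\alpha x$.

For finite $\xi\le T$ tending to infinity, the hypotheses of Lemma 2 now hold with $Y=r_0\xi$. Integrating $c'$ gives $c(\xi)=\kappa\theta_0^2\xi^2+O(\kappa)$, so $D=\delta_0\xi+o(1)$. Part (a) gives $T\ge c_0\sqrt L/\kappa^2$. Part (b), applied at $\min(T,\kappa^{-3})$, gives $T\le C\sqrt L/\kappa^2$.

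Now split at $T$. By (10), for $0\le y\le10T$, the density $p_-$ and the posterior given $X<T$ agree with those of the linear encoder, up to relative error and total variation error $e^{-c_0T^2}$, respectively. Hence Lemma 2(c) applies, and $Y-g_-(Y)=T/(\sigma^2r_0)+\mathfrak n$.

For the lower bound in (11), modify the linear pair by using $f$ on $[T,\infty)$ and $g$ on $[Y-5L,\infty)$. The states below $T$ lose $W+\mathfrak nm_1$, since $p_-(Y-5L)=m_1e^{O(TL)}$. Integrating the difference of the derivatives of the two conditional costs, the other states gain $2\kappa m_1(\sigma^2/T)(u_1-\alpha T+O(1))$. By (9), the net gain is
$$2\kappa m_1\frac{\sigma^2}{T}\big[\delta_0(2\theta_0-\delta_0)T-(r_0-1)t_1+O(1)\big].$$
The bracket tends to infinity because $\sqrt L\le t_1\le\delta_0T+o(1)$. ∎

We next follow the encoder to its second large jump. Put
$$\ell(x)=u_1+a(x-u_1)=b+ax,\qquad \bar x=T\kappa^{-3/2},\qquad\rho=2+\sqrt3,$$
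where $b=\theta^2u_1\sim2T$. Call $[T,\frac32T]$ the *plateau* and $[3T,\bar x]$ the *ramp*. Define $x_2=\inf\{x\ge\bar x:f(x)>2ax\}$.

**Lemma 4.** *(a) On the ramp, $f=\ell+O(T^{-2})$. On $[\bar x,x_2)$, $f=\ell(1+O(a))$.*

*(b) Given $X<x_2$ and an observation $y\in[u_1,20T/\delta]$, the plateau and ramp carry all but negligible posterior probability. The log odds of ramp against plateau vanish at a point $y_*\sim4\rho T/a$. Their derivative $\tilde\Delta$ is at least $aT/2$, and $\tilde\Delta\sim\sqrt3\,aT$ for $y\sim y_*$.*

*(c) Given the plateau and $u_1\le y=O(T/a)$, the variable $X-T$ has an exponential tail of rate at least $T$, and $\mathbb E|U-u_1|^i=O(T^{-2i})$. On the ramp, for $14T/a\le y\le20T/\delta$, the joint density is $1+o(1)$ times that of the affine encoder $\ell$.*

*(d) We have $x_2\sim4T/\delta$. Lemma 2(c) applies at $x_2$ with $Y_2=b+rx_2$, and $Y_2-g_-(Y_2)=x_2/(\sigma^2r)+o(1)$.*

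*Proof.* For $y\ge u_1$, states below $T$ are negligible by (7) and monotonicity of the odds. For $x\ge T$, the log posterior density relative to its value at $T$ is
$$\Psi=-\frac{x^2-T^2}{2\sigma^2}+(f-u_1)(y-u_1)-\frac{(f-u_1)^2}{2}.$$
On the plateau, when $y=O(T/a)$, the last two terms are $O((x-T)/a)$ by (6). Since $1/a=o(T)$, the first claim in (c) follows. With $Q(v)=(v-u_1)^2-R(v)$, we also have
$$\mathcal C(x,v)=\kappa\theta^2(x-u_1)^2+(1+\kappa)(v-\ell(x))^2-Q(v).\tag{12}$$

*The ramp.* Let $\xi=\inf\{x\ge T:f(x)>\max(u_1,\ell(x))+2L\}$. Then $\xi\ge\frac32T$. Suppose $\xi\le\bar x$, and consider $u_1\le y\le\bar y:=u_1+(\xi-T)/\sigma$.

For $x\ge\xi$, maximizing over the value of $f$ gives $\Psi\le-(x^2-\xi^2+T^2)/(2\sigma^2)$. For $x<\xi$,
$$\Psi\le-\frac{x^2-T^2}{2\sigma^2}+y\big(a(x-u_1)_++2L\big),$$
which is at most $-c_0x^2$ when $x\ge\max(\frac32T,3ay)$. Only the plateau therefore matters when $y\le T/(2a)$. Throughout $[u_1,\bar y]$, and for actions $v$ at distance at least $L$ from its ends,
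$$-\mathfrak n\le g(y)-u_1\le4a^2y,\qquad-\mathfrak n\le Q(v)\le9a^2v^2.\tag{13}$$

Compare $v=f(\xi)$ with $v_0=\max(u_1+L,\ell(\xi))$. The inequality $\kappa(v-\xi)^2\le\mathcal C(\xi,v_0)$ gives
$$v\le u_1+(1+\theta)(\xi-u_1)_++o(T)\le\bar y-L,$$
because $1+\theta-1/\sigma=O(\kappa^2)$. Equations (12) and (13) now give $(v-v_0)^2\le10a^2v^2$. Hence $v=o(T/a)$.

At such an action, (3) and the plateau moments give $R'(v)=2(v-u_1)+O(T^{-2})$. Thus $v=\ell(\xi)+O(T^{-2})$, contradicting the definition of $\xi$.

So $\xi>\bar x$, and the preceding estimates hold with $\bar x$ in place of $\xi$. By (8), $R'\le2L+1$ on $[u_1,u_1+L]$. Equation (3) therefore forces $f(x)>u_1+L$ for $x\ge3T$. Applying (3) again proves the first claim in (a).

*The posterior.* Fix $\xi\in[\bar x,\min(x_2,5T/\delta)]$ and condition on $X<\xi$. For $y\le20T/\delta$, states $x\in[\bar x,\xi)$ have $\Psi\le-c_0x^2$, since $f\le2ax$ there. On $[T,\bar x]$, write $x=zT$ and $y=4\zeta T/a$. Then
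$$\Psi/T^2=-2(z^2-1)+4\zeta(z-2)_++o(1+z^2+\zeta^2).$$
The main expression has a local maximum $0$ at $z=1$. For $\zeta>2$ it has another at $z=\zeta$, of height $2(\zeta^2-4\zeta+1)$. These heights agree at $\zeta=\rho$. On $\frac32\le z\le3$, the expression is at least $c_0(1+\zeta^2)$ below its maximum.

The derivative $\tilde\Delta$ is the difference of the two posterior means of $U$. It is thus at least $aT/2$, and is asymptotic to $a(\rho-2)T$ when $\zeta\sim\rho$. This proves (b), with $\xi$ in place of $x_2$.

The second claim in (c) follows from $yT^{-2}=O(L^{-1/2})$. Given the ramp, the posterior of $X$ is therefore within a factor $1+o(1)$ of a Gaussian density with variance $O(1)$ and mean $a\sigma^2(y-b)/(1+a^2\sigma^2)$.

*The second jump.* These estimates verify the hypotheses of Lemma 2 with $Y=b+r\xi$. They also give $Y-g_-(Y)=\xi/(\sigma^2r)+o(1)$ and $g_-'=O(a^2)$ near $Y$.

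States above $\xi$ are negligible when $y\le\xi$, so (13) extends to this range. By (12), whenever $f(\xi)\le\xi/2$,
$$f(\xi)=\ell(\xi)(1+O(a)),\qquad\sqrt{c(\xi)/\kappa}=\theta(\xi-u_1)+O(aT).$$
Continuity of $c$ extends the second formula to the right endpoint. Hence $D=\delta\xi-(4+o(1))T$.

Lemma 2(b) excludes $\xi=5T/\delta$, so $x_2<5T/\delta$. The first formula forces $f(x_2)>x_2/2$. Parts (a) and (b) of Lemma 2 then give $D=O(\sqrt L)$ at $x_2$, which proves (d) and the remaining claims. ∎

**Consequences of Lemma 4.** Write $u_2,t_2,m_2$ for the values at the second jump. Equation (6) gives
$$t_1\sim\sqrt{6L},\qquad t_2\sim\sqrt{10L}.\tag{14}$$
Gaussian integration by parts gives $R''=2\mathbb E[(1-g')^2-(v-g)g'']$ and $S=2\mathbb E[g'^2-(v-g)g'']$. On $[u_1+L,y_*-2L]$, the plateau moments therefore imply
$$Q=o(1),\quad R'=2(v-u_1)+O(T^{-2}),\quad R''=2+O(T^{-4}),\quad |S|+|S'|=O(T^{-2}).\tag{15}$$
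Together with (8), this gives $R''\ge1$ on $[u_1-1,y_*-2L]$.

Let $\Omega=X^2/\sigma^2+Z^2$. Given $y$, it equals $-2\log p(y)-2\log\pi_y(X)$ plus a constant, where $\pi_y$ is the posterior density. For $0\le y\le Y_2-1$, we have $e^{-L^2}\le\pi_y(X)\le CT$ outside a negligible event. The upper bound follows from the posterior descriptions above, and the lower bound from the posterior moment bounds. Consequently,
$$\mathbb E[\Omega\mid y]=-2\log p(y)+\tilde O(1),\qquad\operatorname{Cov}(U,\Omega\mid y)\lesssim\sqrt{g'(y)}.\tag{16}$$

The decoder has a sharp rise at $y_*$, which may attract the encoder before $x_2$. Let $\tilde w$ be the posterior weight of the ramp, and set
$$x_*=\inf\{x:f(x)\ge y_*-2L\},\qquad j=(8\sqrt3\,\rho)^{1/2}=7.19\ldots$$

**Lemma 5.** *On $[3T,x_*)$ we have $f=\ell+O(T^{-2})$ and $\ell\le y_*-7T$. Exactly one of the following holds.*

- ***Type A:*** *$x_*=x_2$. In this case $\lambda\ge1/\rho-o(1)$.*
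- ***Type B:*** *$x_*+T/a<x_2$. In this case $\lambda\le1/\rho+o(1)$, $y_*-\ell(x_*)\sim jT$, and $|f-y_*|\le2L$ on $[x_*,x_*+T/a]$.*

*Proof.* The formula for $f$ follows from (3) and (15). For $y\sim y_*$,
$$g=u_1+\tilde w\tilde\Delta+O(T^{-2}),\qquad g'=\tilde w(1-\tilde w)\tilde\Delta^2+O(a^2).\tag{17}$$
Since $2y_*\tilde\Delta\sim j^2T^2$, we have $Q(v)\le(j^2+o(1))T^2$ for $v\sim y_*$. If also $v\ge y_*+2L$, then $Q(v)\sim j^2T^2$ and $R'(v)=2(v-u_1)+O(aT)$.

For $x<x_*$, comparison with the action $y_*+2L$ in (12) gives $y_*-\ell(x)\ge(j-o(1))T$. If $x_*<x_2$, Lemma 4(a) gives $f(x_*)\sim y_*$. Comparison with $\ell(x_*)$ then gives the reverse inequality at $x_*$.

For $x\in[x_*,x_*+T/a]$ we thus have $\ell(x)\le y_*-6.1T$. If also $x<x_2$, an action above $y_*+2L$ would satisfy $f(x)=\ell(x)+O(aT)$ by (3), which is impossible.

It remains to exclude $x_*<x_2\le x_*+T/a$. In that case $f(x_2-)\ge\ell(x_2)+6T$. But (9) and Lemma 4(d) give
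$$\begin{aligned}f(x_2-)-\ell(x_2)&\le u_2-\ell(x_2)-r(u_2-x_2)+O(1)\\&=\delta(2\theta-\delta)x_2-rb+O(\sqrt L)=(4+o(1))T,\end{aligned}$$
a contradiction. The restrictions on $\lambda$ follow by comparing $x_2\sim4T/(\lambda a^2)$ with $y_*/a\sim4\rho T/a^2$. ∎

## 3 Sufficient Condition

We now show that two odd optima of different types would suffice to construct a better pair. Until Lemma 8, suppose $(f_A,g_A)$ and $(f_B,g_B)$ are globally optimal at the same parameters and have the indicated types.

Posterior quantities, $x_*$ and $y_*$ refer to $B$. The quantities $u_1,t=t_1,Y=r_0T_A$ and $x_2,u_2,t_2,m_2,Y_2$ refer to $A$. Put $T=\min(T_A,T_B)$ and $T'=\max(T_A,T_B)$.

Equation (11) gives $T'-T=O(L/T)$. By (6), the two plateau levels then differ by $o(1/t)$. For $v=u_1+o(1/t)$, equations (6) and (8) give
$$R_A''(v)\sim S_A(v)\sim2\kappa Tt,\qquad S_A'(v)\sim-2\kappa Tt^2,\qquad R_A''',\,S_A''\lesssim\kappa T.\tag{18}$$

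By Lemma 5, $\xi_0=\min(x_2,x_*)$ satisfies $\xi_0\sim x_2\sim y_*/a$. Call $[\xi_0,\infty)$ the *tail*, and let $\nu$ be its probability. Divide the other positive states into
$$I_c=(0,T),\quad I_j=[T,T'),\quad I_p=[T',T'+L^2/T],\quad I_r=(T'+L^2/T,\xi_0).$$
Put $h=f_B-f_A$, $\gamma=g_B-g_A$, $\bar g=(g_A+g_B)/2$ and $n=m_1^B-m_1^A$. Define
$$H_c=\int_{I_c}|h|\,dP,\qquad H_p=\int_{I_p}|h|\,dP,\qquad H_r=\int_{I_r}(1+ax)|h|\,dP,$$
$$\omega_p=\int_{I_p}h\,dP,\qquad\omega_r=\int_{I_r}h\,dP,$$
$$q=|n|+|\omega_p|+T^{-2}H_p,\qquad\Sigma=H_c+|n|+H_p+H_r+\nu.$$

We use three exact identities. With $K(y,v)=(v-g_A(y))\varphi(y-v)$, the formula for the posterior mean gives
$$V(y):=p_B(y)\gamma(y)=\int\big[K(y,f_B)-K(y,f_A)\big]dP.\tag{19}$$

Let $\bar R(x)$ be the average of $R_A''$ between $f_A(x)$ and $f_B(x)$. Put $N=1+(U-\bar g(y))(y-U)$. Subtracting the two equations (3) gives, for any set of states $I$,
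$$\int_I(2\kappa+\bar R)h\,dP=2\int V(y)\,\mathbb E[N;X\in I\mid y]\,dy.\tag{20}$$
The pointwise identity also gives the corresponding inequality with $|h|,|V|,|N|$, whenever $\bar R\ge0$. We have $\bar R\ge1$ on $I_c\cup I_r$. On $I_p$, we have $\bar R\sim2\kappa Tt$, with oscillation $\tilde O(\kappa/T)$ by (6) and (18).

Finally, differentiate the cost of $(sf(x/s),sg(y/s))$ at $s=1$, after a change of variables. At an optimum, the loss in (1), multiplied by $\Omega-4$, has mean zero. The two optima have equal costs. Hence their losses, multiplied by $\Omega-\tau$, have equal means for every constant $\tau$.

Change first the encoder and then the decoder in this equality. With $e(x)=\mathcal C_A(x,f_B(x))-c_A(x)$, symmetry gives
$$\begin{aligned}\int_0^\infty[S_A(f_B)-S_A(f_A)]\,dP={}&-\int_0^\infty\Big(\frac{x^2}{\sigma^2}+1-\tau\Big)e\,dP\\&+\int_0^\infty V\big(\gamma\,\mathbb E[\Omega-\tau\mid y]+2\operatorname{Cov}(U,\Omega\mid y)\big)dy.\end{aligned}\tag{21}$$
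By (6), (10) and (18), the contribution of $I_c\cup I_j\cup I_p$ to the left side is
$$(2+o(1))\kappa Tt\,n-(2+o(1))\kappa Tt^2\omega_p+\tilde O(\kappa/T)H_p+\mathfrak n\Sigma.\tag{22}$$

The next lemma shows that the tail controls every difference between the two optima.

**Lemma 6.** *We have $\Sigma\le\kappa^{-C}\nu$ and*
$$H_c+\int_{-T}^T|V|\,dy\lesssim\kappa Tq+\mathfrak n\Sigma.\tag{23}$$

*Proof.* We suppress additive errors $\mathfrak n\Sigma$.

*Location of $V$.* By (19), each polynomial moment of $|V|$ is at most $\kappa^{-C}\Sigma$. By (20), we may therefore discard $h$ on subsets of $I_c\cup I_r$ whose posterior probability is negligible for every $y$. Two such sets are $(2aT,T)$ and $(T'+L^2/T,3T')$. This follows from the Gaussian core posterior and Lemma 4, using the monotone likelihood ratio outside the ranges treated there.

An action affects $V$ only within distance $L$, up to negligible error. On the positive axis we are left with four zones:

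| Zone | Contributing states |
|---|---|
| $Z_c=[0,2aT]$ | $I_c$ and the lower action on $I_j$ |
| $Z_p=[u_1-2L,u_1+2L]$ | $I_p$ and the upper action on $I_j$ |
| $Z_r=(u_1+2L,y_*-T]$ | $I_r$ and the tail |
| $Z_t=(y_*-T,\infty)$ | the tail |

The contribution of $I_r$ has $L^1$ norm $\tilde O(H_r)$. Each encoder varies by only $\tilde O(T^{-2})$ on $I_p$. We can thus freeze the averaged derivative of $K$ there, at the cost of the term $T^{-2}H_p$ in $q$. Since $T\varphi(t)\asymp\kappa$, we obtain
$$|V|\lesssim q\ \text{ on }Z_p,\qquad |V|\lesssim\kappa q\ \text{ on }Z_p\cap\{y\le Y+1/t\}.\tag{24}$$

*The core.* Let $w_A,w_B$ be the weights (5) at the first jumps. On $Z_p$,
$$\mathbb E[|N|;|X|<T\mid y]\lesssim(1-w_B)\big(aT+T^2(w_A+w_B)\big).$$
By (7) and (24), its integral against $|V|$ is $\tilde O(\kappa Tq)$.

On $Z_c$, we have $\mathbb E[|N|\mid y]\lesssim1+ay\lesssim1$, and the posterior is concentrated on $|X|\le2L$. Equation (20) gives
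$$\int_{2L}^T|h|\,dP\lesssim\kappa Tq,\qquad H_c\lesssim\int_{Z_c}|V|\,dy+\kappa Tq.$$
Pair the states $x$ and $-x$ in (19). The derivative of $K(y,v)+K(y,-v)$ vanishes at $v=0$. Hence states $|x|\le2L$, whose actions are $\tilde O(\kappa)$, contribute $\tilde O(\kappa H_c)$ to $\int|V|$. The remaining core states and the lower action on $I_j$ contribute $\tilde O(\kappa Tq)$. Absorbing the first contribution proves (23).

*The plateau and ramp.* Outside $Z_t$, the posterior probability of $I_r$ is negligible. Thus (20) gives $H_r\le\kappa^{-C}\nu$. On $Z_p$,
$$\mathbb E[|N|;X\in I_p\mid y]\lesssim1+Tw_B(2-w_A-w_B).$$
Its integral against $|V|$ is $\tilde O(q)$. Therefore
$$\kappa TH_p\lesssim q+\int_{Z_r\cup Z_t}|V|\,\mathbb E[|N|;X\in I_p\mid y]\,dy\lesssim q+\kappa^{-C}\nu.\tag{25}$$
In particular, $q\le2|n|+\kappa^{-C}\nu$.

*The first jump.* Use (21) with $\tau=T^2/\sigma^2$. All terms from $I_r$, the tail, and $Z_r\cup Z_t$ are $O(\kappa^{-C}\nu)$.

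On $I_c$, we have $e\le\mathfrak n|h|$. On $I_p$, we have $e\lesssim\kappa T|h|$, and its weight is $\tilde O(1)$. On $I_j$, indifference at $T_A$ and (18) give
$$e=O(\kappa L)+O(\kappa Tt)\,o(t^{-2})=o(\kappa T),$$
and its weight has integral $O(|n|)$.

On $Z_c$, we have $\gamma=\mathfrak n$ and $\sqrt{g_B'}=O(a)$. On $Z_p$,
$$|\gamma|\lesssim T|w_A-w_B|+w_A+w_B+\mathfrak n,\qquad\sqrt{g_B'}\lesssim a+T\sqrt{w_B(1-w_B)},$$
and (16) gives $\mathbb E[\Omega-\tau\mid y]\lesssim1+T(Y-y)_+$. By (7), (23) and (24), these two zones contribute $\tilde O(q)$ to the last integral in (21).

Combining these estimates with (22) and (25) gives
$$\kappa Tt|n|\le o(\kappa Tt)|n|+\kappa^{-C}\nu.$$
Restoring the suppressed errors, we obtain $\Sigma\le\kappa^{-C}\nu+\mathfrak n\Sigma$. This proves the lemma. ∎

We can now evaluate the same identities to leading order. The decisive point is that the two half-policies have different means.

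**Lemma 7.** *Put $M=x_2m_2$ and $\mu=\int_0^\infty h\,dP$. For small $k$, we have $\nu\sim m_2$, $Tq=O(M)$ and $\mu\ge0.4M$.*

*Proof.* We have $\nu=e^{-(2+o(1))x_2^2}$ and $p_B\ge c_0\varphi$. Lemma 6 and (19) imply $\gamma=\mathfrak n$ on $|y|\le x_2$. Hence $R_A-R_B$ and its derivative are negligible on $[0,x_2/2]$. It follows that $h=\mathfrak n$ on $I_c\cup I_p\cup I_r$. Lemma 6 also gives $T'-T=\mathfrak n$.

Before either second jump, $c_A-c_B=\mathfrak n$. If $x_*<x_2$, however, $(c_A-c_B)'=2\kappa h\ge\kappa T$ on $(x_*,\min(x_2,x_*+1))$. Therefore $x_2\le x_*+\mathfrak n$, and
$$\nu=(1+\mathfrak n)m_2,\qquad m_*:=\mathbb P(X\ge x_*)\le(1+\mathfrak n)m_2.\tag{26}$$

*The tail contributions.* Up to mass $\mathfrak n\nu$, only states in $[x_2,x_2+1]$ matter in the tail. Their contributions to (19) fall into three groups.

(i) The actions of $B$ before $x_*$ lie in $Z_r$. They contribute $O(\nu T/a)$ to $\int|V|$. At these actions $S_A=o(1)$.

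(ii) The actions $v=f_B(x)$ after $x_*$ lie within $2L$ of $y_*$. Here $K(y,v)\ge0$ for $|y-v|\le L$, and $\int|K|\,dy=O(T/a)$. Equation (3) and Lemma 5 give
$$\mathbb E[(v-g_B)g_B']=(1+\kappa)(v-\ell(x))+O(aT)\sim jT.$$
By (17),
$$\int K(y,v)\,\tilde w(1-\tilde w)\tilde\Delta\,dy\sim\frac{j}{\sqrt3\,a}.\tag{27}$$
The transition has width $O(1/(aT))$, whereas $K$ changes by a bounded factor over distances $1/L$. The integral is therefore still $O(1/a)$ with $\sqrt{\tilde w(1-\tilde w)}$ in place of $\tilde w(1-\tilde w)$.

At these actions, $S_A(v)=-2\mathbb E[Z(v-g_B)g_B']+\mathfrak n\lesssim T$. At the nearby observations,
$$\begin{aligned}\mathbb E[N;X\in I_r\mid y]&=(1+o(1))y_*\tilde w(1-\tilde w)\tilde\Delta+O(1),\\ \mathbb E[|N|;X\in I_r\mid y]&\lesssim T+y_*\tilde w(1-\tilde w)\tilde\Delta,\\ \mathbb E[|N|;X\in I_p\mid y]&\lesssim1+y_*\tilde w(1-\tilde w)\tilde\Delta.\end{aligned}\tag{28}$$
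These follow from Lemma 4(c) by centering $U$ at its mean on each component. The relevant ramp states satisfy $1+aX=O(aT)$.

(iii) The actions of $A$ lie near $u_2$. Split $A$ at $x_2$. Their contribution to $V$ is $-p_+(1-w)\Delta=-p_-w\Delta$, whose $L^1$ norm is $O(\kappa\nu)$.

The second jump of $B$ is at least $T/a-o(1)$ later. Its posterior at these observations is therefore still the ramp posterior, with $\sqrt{g_B'}=O(a)$ and $1+aX=O(T)$. Moreover, $\gamma=-w\Delta+O(a)$. In general,
$$\mathbb E[N\mid y]=1-g_B'+\tfrac12\gamma(y-g_B).\tag{29}$$
Since $W\sim\kappa m_2$ by (9), this group satisfies
$$\int V\,\mathbb E[N\mid y]\,dy\sim\kappa M,\qquad\int|V|\,\mathbb E[|N|\mid y]\,dy\lesssim\kappa M.\tag{30}$$

*Response of the ramp.* Recall that $M\asymp\nu T/a^2$ and $a^2T\lesssim1$. Substituting (27), (28) and (30) into (20) and (25) yields
$$H_r\lesssim aT\,\nu\Big(\frac{T^2}{a}+\frac{T}{a^2}\Big)+\kappa TM\lesssim TM,\qquad H_p\lesssim\frac{q}{\kappa T}+\frac M\kappa.\tag{31}$$
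The signed form of (20), together with (15), gives
$$\omega_r=\frac{j}{\sqrt3}\,x_2m_*+o(M).\tag{32}$$

*Balance of forces.* Apply (20) to $I_p\cup I_r$. Its left side is
$$(2+o(1))\kappa Tt\,\omega_p+(2+2\kappa)\omega_r+\tilde O(\kappa/T)H_p+O(T^{-4})H_r+\mathfrak n\nu.$$
On the right side, $Z_p$ contributes $\tilde O(q)$. In the later zones, $I_p\cup I_r$ has posterior probability $1-\mathfrak n$, so (29) applies.

For the actions on $I_r$ and in groups (i) and (ii), equation (3) gives
$$2\int K(y,v)(1-g_B')\,dy=R_B'(v)+\mathfrak n.$$
The corresponding relation holds after differentiation in $v$. Thus $I_r$ contributes $2\omega_r+O(T^{-4})H_r$. Groups (i) and (ii) contribute $(2+o(1))\kappa M$, because $R_B'(f_B)=2\kappa(x-f_B)$. Group (iii) contributes another $(2+o(1))\kappa M$ by (30).

Using (31) and dividing by $2\kappa$, we obtain
$$(1+o(1))Tt\,\omega_p=2M-\omega_r+o(M+Tq).\tag{33}$$

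*Dilation.* Use (21) with $\tau=x_2^2/\sigma^2$. Its left side has the following terms in addition to (22). The interval $I_r$ contributes $O(T^{-2}H_r)+\mathfrak n\nu$, and groups (i) and (ii) contribute $\tilde O(T\nu)$. Both are $o(\kappa M)$. Group (iii) contributes $-(2+o(1))\kappa t_2M$, by (6) and (8).

On the right side, the integral involving $e$ is $\mathfrak n\nu$ before the tail. On $[\xi_0,\xi_0+1]$,
$$e=c_B-c_A+\mathfrak n\le C\kappa x_2(x-\xi_0)+\mathfrak n,$$
so the tail contributes $O(\kappa\nu)$.

The term containing $\gamma$ is $\mathfrak n\nu$ except in group (iii). There (16) bounds its weight by $\tilde O(1+x_2|y-Y_2|)$. By (7), its integral is $\tilde O(\kappa\nu+a\kappa M)$.

The covariance term is $\tilde O(q)$ on $Z_c\cup Z_p$, as before. By (16), it is $\tilde O(T^{-2}(H_r+\nu T/a))$ on $Z_r$. It is $\tilde O(T\nu)$ in group (ii), by the estimate following (27), and $\tilde O(a\kappa\nu)$ in group (iii).

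The entire right side is therefore $o(\kappa M+\kappa Tq)$. Dividing by $2\kappa t$ and using (14) gives
$$(1+o(1))Tn-(1+o(1))Tt\,\omega_p=\sqrt{5/3}\,M+o(M+Tq).\tag{34}$$

Equations (31)–(34) imply $Tq=O(M)$ and
$$Tn=(2+\sqrt{5/3})M-\omega_r+o(M).$$
Finally, (23) gives $H_c=o(M)$. Adding the contributions of all the intervals,
$$\mu=2Tn+\omega_r-2M+o(M)=\big(2+2\sqrt{5/3}\big)M-\omega_r+o(M).$$
Now $2+2\sqrt{5/3}>4.58$ and $j/\sqrt3<4.16$. Equations (26) and (32) complete the proof. ∎

The difference of means can be converted into a saving, because the estimation problem is translation invariant.

**Lemma 8.** *For sufficiently small $k$ and $\lambda\in[\frac15,\frac13]$, odd pairs of types A and B cannot both be globally optimal.*

*Proof.* Let $\hat f$ and $\hat g$ agree with $f_A,g_A$ on the negative axis and with $f_B,g_B$ on the positive axis. Separate the estimation cost according to the signs of the state and observation. Oddness and equality of the two optimal costs give
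$$J(\hat f,\hat g)-J^*=2\int_{-\infty}^0\gamma(y)\int_0^\infty\big[\bar K(y,f_B)-\bar K(y,f_A)\big]dP\,dy,$$
where $\bar K(y,v)=(v-\bar g(y))\varphi(y-v)$.

For $y<0\le v$, we have $\varphi(y-v)=\varphi(y)e^{-|y|v-v^2/2}$. Hence
$$|\partial_v\bar K|\le C\chi(y),\qquad\chi(y)=\big(1+|\bar g(y)|(1+|y|)\big)\varphi(y).$$
All positive states outside $I_c$ have actions at least $\alpha T/2$. At such actions, both $\bar K$ and its derivative are bounded by $\mathfrak n\chi$. The inner integral is therefore bounded in absolute value by $C\chi(H_c+\mathfrak n\Sigma)$.

For $|y|\le T$, we have $p_B/\varphi\sim e^{\beta y^2/2}$ and $\bar g=\beta y+\mathfrak n$, so $\chi\le Cp_B$. The function $\log(p_B/\varphi)$ is convex and nonpositive at zero. It is thus at least $\beta T|y|/3$ for $|y|\ge T$, where consequently $\chi\le\mathfrak np_B$. Lemmas 6 and 7 give
$$|J(\hat f,\hat g)-J^*|\lesssim(H_c+\mathfrak n\Sigma)\Big(\int_{-T}^T|V|\,dy+\mathfrak n\Sigma\Big)\lesssim\kappa^2M^2.$$

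We have $\mathbb E\hat f(X)=\mu$. The translated pair $(\hat f-\mu,\ \hat g(\cdot+\mu)-\mu)$ has the same estimation error, and its control cost is smaller by $\kappa\mu^2$. Its total cost is at most
$$J^*+\tilde O(\kappa^2M^2)-0.16\,\kappa M^2<J^*,$$
a contradiction. ∎

It remains to show that the two types would have to coexist.

**Theorem 1.** *For every $\varepsilon>0$ there is $k_0>0$ with the following property. For each $0<k<k_0$, there is $\lambda$ with $|\lambda-(2-\sqrt3)|\le\varepsilon$ such that, at*
$$\sigma=\frac12+\frac{k^2}{8}+\frac{\lambda k^4}{4},$$
*neither controller of any globally optimal pair agrees almost everywhere with an odd function. The set of all $(k,\sigma)$ with this property is open.*

*Proof.* Consider odd optima along a convergent sequence of positive parameters with a positive limit. By (4) and Helly's theorem, a subsequence of their encoders converges almost everywhere to an odd encoder. Their costs converge by dominated convergence. Comparison with a fixed optimal pair at the limiting parameters shows that the limit is optimal. Thus the set of parameters admitting an odd optimal encoder is closed.

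We may assume that $\Lambda=[1/\rho-\varepsilon,1/\rho+\varepsilon]$ lies in $[\frac15,\frac13]$, noting that $1/\rho=2-\sqrt3$. Fix a small $k$, and suppose that an odd optimum exists for every $\lambda\in\Lambda$. Let $\Lambda_A,\Lambda_B$ be the sets where an optimum of the indicated type exists. By Lemma 5 they cover $\Lambda$, and they contain its right and left endpoints, respectively.

Both sets are closed. In the subsequential limit above, the large jumps at $T$ and $x_2$ persist and retain their defining properties. The level $u_1$ converges by (6), so $\ell$ converges too. Type A satisfies $|f-\ell|\le1$ throughout $[3T,x_2)$. Type B satisfies $f-\ell\ge T$ on a subinterval of length $T/a$. Each property passes to the limit and excludes the other.

Since $\Lambda$ is connected, $\Lambda_A$ and $\Lambda_B$ intersect. This contradicts Lemma 8. Some $\lambda\in\Lambda$ therefore admits no odd optimal encoder.

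Finally, suppose an optimal decoder is odd. Then $(\log p)'=g-y$ shows that $p$ is even. Gaussian convolution is injective, so the law of $U$ is symmetric. Its nondecreasing encoder is then odd almost everywhere. Hence the conclusion holds for both controllers. ∎

**Corollary 1.** *On a nonempty open set of parameters $(k,\sigma)$, every optimal law of $U$ is asymmetric, there are at least two optimal pairs that differ on sets of positive measure, and*
$$\inf_{f\ \mathrm{odd},\ g}J(f,g)>J^*.$$

*Proof.* Take the open set in Theorem 1. A symmetric optimal law would have an odd monotone encoder, and reflection sends each optimum to a different one.

Suppose a sequence of odd encoders had costs tending to $J^*$. Their output laws are symmetric with bounded second moments, so a subsequence has a symmetric weak limit. The optimal transport cost and the minimum estimation error are weakly lower semicontinuous [5, Section 2.1]. The monotone encoder of the limiting law would therefore be an odd optimum, contradicting Theorem 1. ∎

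## 4 Conclusions

The optimal controllers of the scalar Gaussian Witsenhausen problem need not share its symmetry. For small $k$, just inside the nonlinear region, two different tails compete. Combining one with the reflection of the other allows a translation that saves more than the junction costs. A restriction to odd controllers therefore requires justification at the parameters where it is used.

We have not determined the full region of symmetry breaking or described the asymmetric optima. Whether symmetry can also fail at moderate parameters, with a numerically visible gain, remains open.

## References

[1] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6:131–147, 1968.

[2] Y. Wu and S. Verdú. Witsenhausen's counterexample: A view from optimal transport theory. In *IEEE Conference on Decision and Control and European Control Conference*, 2011.

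[3] Y. Lu and T. Li. The exact boundary of linear optimality in Witsenhausen's counterexample. arXiv:2610.25853, first version, 2026.

[4] S. R. Etesami and B. Touri. Witsenhausen's counterexample: The optimal controller is either linear or has no closed form. arXiv:2612.45026.

[5] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu. Optimal transport, signaling structure and global bounds for Witsenhausen's counterexample. arXiv:2612.29310, 2026.

[6] J. T. Lee, E. Lau, and Y.-C. Ho. The Witsenhausen counterexample: A hierarchical search approach for nonconvex optimization problems. *IEEE Transactions on Automatic Control*, 46:382–397, 2001.

[7] M. Mehmetoglu, E. Akyol, and K. Rose. A deterministic annealing approach to Witsenhausen's counterexample. arXiv:1402.0525, 2014.

[8] O. Lopes. Radial symmetry of minimizers for some translation and rotation invariant functionals. *Journal of Differential Equations*, 124:378–388, 1996.

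[9] G. H. Derrick. Comments on nonlinear wave equations as models for elementary particles. *Journal of Mathematical Physics*, 5:1252–1254, 1964.
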